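\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\mathcal T_{\mathrm{red}}}
\newcommand{\Tb}{\mathcal T_{\mathrm{blue}}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Benamou--Brenier theorem for\\ autonomous flows in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamical dimension reduction (DDR) moves data along an autonomous flow and uses the kinetic energy of the trajectories as a substitute for the squared Wasserstein distance. The Benamou--Brenier formula behind this choice allows time-dependent velocities, and it fails for autonomous flows in the plane, where optimal trajectories cross. We prove that it holds there up to a universal constant. Any two disjoint planar point sets of equal size are joined exactly by a smooth autonomous flow whose energy is at most $33^2$ times their squared Wasserstein distance. The same bound holds for arbitrary compactly supported densities, with an arbitrarily small $L^1$ error in the target. The main step is an \emph{uncrossing theorem}: every red--blue matching in the plane can be replaced by a matching along disjoint arcs whose lengths are larger by a factor of at most $33$, in every $\ell^p$ norm at once. No such bound holds for straight segments. We also determine what the DDR model learns, in any dimension, when its dictionary is rich: its embedding becomes that of PCA.
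\end{abstract}

\maketitle

\section{Introduction}
Many methods in machine learning represent a map as the flow of an ordinary differential equation \cite{Chen}. Since many flows perform the same task, one often selects among them by penalizing kinetic energy \cite{Finlay}. The justification comes from optimal transport. By the Benamou--Brenier formula \cite{BB}, the least kinetic energy needed to carry one distribution to another is their squared Wasserstein distance.

Yoon and Osting \cite{YO} use this penalty in their \emph{dynamical dimension reduction} (DDR) model, in which a learned flow pushes data towards a subspace. Their vector field is autonomous, whereas the Benamou--Brenier formula allows it to depend on time. An autonomous field has only one velocity at each location, so its trajectories cannot cross, even at different times. For finitely many points in three or more dimensions, a small perturbation removes all crossings. In the plane it does not. Our \emph{goal} is to decide whether the autonomous kinetic energy still measures the Wasserstein distance there, and to find out what the penalty makes the DDR model learn.

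\subsubsection*{Motivating example}
Let $x_1=(-8,-4)$, $x_2=(-2,1)$, $y_1=(2,1)$ and $y_2=(8,-4)$. The matching $x_i\mapsto y_i$ has total squared length $250$ and the other matching has $272$. Both optimal trajectories pass through the origin, one at time $4/5$ with velocity $(10,5)$ and the other at time $1/5$ with velocity $(10,-5)$. An autonomous flow must either make a detour or use the worse matching.

The usual way to remove a crossing is to exchange the two targets. Repeating this operation can be very expensive. Consider the $2N$ points $(t,\eps t^2)$, $t=1,\dots,2N$, with $\eps>0$ small. Let the sources be the points with $t=1,2,4,\dots,2N-2$, and let the others be targets. Matching them in order gives lengths at most $4$. However, in a matching by disjoint segments, the segment from $t=1$ cuts off an even number of points, so it ends at $t=2N$. The mean squared length has grown from order $1$ to order $N$. A bound independent of $N$ therefore requires curved trajectories, together with a mechanism that prevents exchanges from chaining short trajectories into long ones.

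\subsubsection*{Our framework}
We rescale time so that the final time is $T=1$. For a locally Lipschitz field $\Phi\colon\R^d\to\R^d$, let $h(t;x)$ solve
\begin{equation}\label{eq:ODE}
\dot h=\Phi(h),\qquad h(0)=x,
\end{equation}
and write $\phi(x)=h(1;x)$. If $\rho$ is a compactly supported probability measure, the mean kinetic energy is
\[
R(\Phi;\rho)=\int\!\!\int_0^1\|\Phi(h(t;x))\|^2\,dt\,d\rho(x).
\]
We set $R=\infty$ unless all solutions starting in the support of $\rho$ exist on $[0,1]$. With $d_W$ denoting the $2$-Wasserstein distance, Jensen's inequality gives
\begin{equation}\label{eq:lower}
R(\Phi;\rho)\ \ge\ \int\|\phi(x)-x\|^2\,d\rho(x)\ \ge\ d_W^2(\rho,\phi_\#\rho).
\end{equation}
We seek a reverse inequality for the best $\Phi$ with a prescribed terminal distribution.

\subsubsection*{Overview of results}
In Section~\ref{sec:uncross} we prove the uncrossing theorem (Theorem~\ref{thm:uncross}). Any matching of $N$ sources to $N$ targets in the plane, with lengths $\ell_i$, can be replaced by a matching along pairwise disjoint arcs whose lengths $L_i$ satisfy
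\[
\|(L_i)\|_p\le 33\,\|(\ell_i)\|_p\qquad\text{for all }1\le p\le\infty .
\]

In Section~\ref{sec:flows} we deduce our main result. If $\rho_0$ and $\rho_1$ are the empirical measures of two disjoint $N$-point sets in the plane, then
\begin{equation}\label{eq:main}
d_W^2(\rho_0,\rho_1)\ \le\ \inf_{\phi_\#\rho_0=\rho_1}R(\Phi;\rho_0)\ \le\ 33^2\,d_W^2(\rho_0,\rho_1).
\end{equation}
The field may be taken smooth, polynomial, or a shallow ReLU network (Theorem~\ref{thm:points}). For general compactly supported measures with $\rho_0$ atomless, the same energy suffices to approach $\rho_1$ arbitrarily closely, and to do so in $L^1$ if both measures have densities (Theorem~\ref{thm:measures}). The densities need not be bounded, positive or continuous. We then apply the same flow construction to the DDR model. As the dictionary grows, its optimal value converges to that of the corresponding optimal transport problem, and its embedding converges to the PCA embedding (Theorem~\ref{thm:PCA}).

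In Section~\ref{sec:examples} we show that the constant in \eqref{eq:main} cannot be $1$, even for a disc and an ellipse, and that no constant exists on the line. Section~\ref{sec:disc} lists the questions that remain open.

\section{Background and related work}
We review autonomous transport, non-crossing matchings, and the hierarchical structures that our proof draws on.

\subsection{Interpolation and transport by autonomous flows}
De Nitti and Fern\'andez-Real \cite{DF} construct autonomous fields, in general not smooth, between continuous positive densities with convex supports. In dimension $d\ge2$ their fields realize Sudakov's map, which is optimal for the linear cost. Beckmann transport models \cite{Lee} use autonomous flows that stop on reaching a singular target. Finite interpolation by autonomous neural ODEs is studied in \cite{AHZ}, and Liu, L\"u and Zuazua \cite{LLZ} prove that it is always possible for $d\ge2$. These results show that a flow exists, but they do not bound its kinetic energy by $d_W^2$. We borrow two techniques from this literature. The first is to compress small cells of mass and steer them as points, as Ruiz-Balet and Zuazua \cite{RZ} do with time-dependent controls. The second is the use of Brouwer's theorem in \cite{LLZ} to remove endpoint errors.

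We call a linear space of locally Lipschitz fields \emph{universal} if it approximates every continuous field uniformly on compact sets. Polynomial fields and shallow ReLU networks are examples.

\begin{rem}\label{rem:gronwall}
Let $\Phi\in C_c^\infty$, let $K$ be compact, and let $B$ be a closed ball containing the $1$-neighborhood of the trajectories $h([0,1];x)$, $x\in K$. Suppose $\Psi$ is locally Lipschitz and $\|\Psi-\Phi\|\le\zeta$ on $B$, with $\zeta$ small. By Gronwall's inequality, the trajectories of $\Psi$ from $K$ exist on $[0,1]$, and their positions and velocities are within $C\zeta$ of those for $\Phi$. The constant $C$ and the required smallness of $\zeta$ depend only on the Lipschitz constant of $\Phi$.
\end{rem}

\subsection{Non-crossing matchings}
For points in general position, a matching of least total length has no crossings. Thus uncrossing is free in the $\ell^1$ norm. For the bottleneck ($\ell^\infty$) norm, Abu-Affash, Carmi, Katz and Trabelsi \cite{ACKT} give a constant-factor approximation for non-crossing matchings of uncolored points. They also observe that, for red and blue points joined by segments, forbidding crossings can cost a factor linear in $N$. Our second example is of the same kind. The red--blue bottleneck problem with segments is NP-hard \cite{CARB}, and related problems for paths arise with tethered robots \cite{PSS}. We know of no earlier constant-factor bound for red--blue matchings by disjoint arcs, for any $p>1$.

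\subsection{Hierarchies and pairs of trees}
Routing mass through nested rectangles is a standard way to bound matching costs \cite{AKT}. Our rectangles, of aspect ratio $\sqrt3$, are those of the balanced form of Peano's curve \cite{Peano,HW}. The picture of a Peano curve running between a tree and its dual is also well known \cite{LSW}. It was shown recently that two trees can cover the Euclidean plane with constant stretch \cite{BKT,LMSZ}. In such a cover each pair of points uses one of the trees, and the trees need not be disjoint. We need two forests that are disjoint in the plane, and every pair uses first one and then the other.

\section{Uncrossing a matching}\label{sec:uncross}
We build a planar network (Section~\ref{ss:network}), route every pair through it (Section~\ref{ss:route}), reconnect the routes so that they become disjoint (Section~\ref{ss:reconnect}), and estimate the new lengths (Section~\ref{ss:length}). The network consists of a red forest and a blue forest, and traffic can pass only from red to blue. This restriction is what prevents chaining.

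\subsection{The network}\label{ss:network}
Fix Cartesian coordinates and a length $s_0>0$. For $j\ge0$, put
\[
s_j=3^{j/2}s_0,\qquad w_j=s_j+s_{j+1}=(1+\sqrt3)s_j .
\]
Let $u_j$ be the first coordinate if $j$ is even and the second coordinate if $j$ is odd. A \emph{$j$-line} is a line $\{u_j=ns_j\}$ with $n\in\mathbb Z$. It is \emph{red} if $n$ is even and \emph{blue} if $n$ is odd. Since $s_{j+2}=3s_j$, every $(j+2)$-line is a $j$-line of the same color. The $j$-lines and $(j+1)$-lines cut the plane into rectangles with sides $s_j$ and $s_{j+1}$, called \emph{$j$-cells}. Each cell has a red corner, where two red lines meet, and an opposite blue corner.

We state the next definitions for red. The blue objects are defined by exchanging the colors.

A \emph{red $j$-block} is an open rectangle bounded by two consecutive blue $j$-lines and two consecutive blue $(j+1)$-lines. Its two axes of symmetry are red and divide it into four $j$-cells. The \emph{red vertices} are the centers of the red $0$-blocks, that is, the red corners of the $0$-cells. A \emph{red edge} is a segment joining the centers of two red $0$-blocks with a common side. Its length is at most $2w_0$.

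A red $(j+1)$-block is divided into a row of three red $j$-blocks by two blue $j$-lines, neither of which is a $(j+2)$-line. The axis through the three centers lies on a red $(j+1)$-line. It meets each dividing line at the midpoint of a red edge. We call these two edges \emph{red bridges of order $j$}. Let $\Tr$ be the graph formed by all red vertices and all red bridges, and define $\Tb$ in the same way.

A bridge of order less than $j$ lies inside a $j$-block of its color. A bridge of order at least $j$ joins two different $j$-blocks, and we call it a \emph{$j$-gate}.

\begin{lem}\label{lem:forests}
The graphs $\Tr$ and $\Tb$ have the following properties.
\begin{enumerate}[label=(\roman*)]
\item The red vertices in a red $j$-block induce a tree in $\Tr$. This tree contains every red edge that lies on an axis of the block and has both ends in the block. Each of its vertices is joined to the center by a path of length at most $w_j-w_0$. The same holds for blue.
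\item $\Tr$ and $\Tb$ are forests, and they are disjoint as subsets of the plane.
\end{enumerate}
\end{lem}
\begin{proof}
(i) A $0$-block contains one vertex. The graph induced in a $(j+1)$-block consists of the trees of its three $j$-blocks, joined in a row by two bridges, so it is a tree. One axis of the block is an axis of the middle $j$-block. The other is made of axes of the three $j$-blocks, and the edges between them are the two bridges. In particular, the outer centers are joined to the middle center by paths of length $2s_j=w_{j+1}-w_j$. The claim follows by induction.

(ii) A cycle whose bridges have largest order $j$ would lie in one $(j+1)$-block, contrary to (i). A red edge and a blue edge can meet only perpendicularly, at a common midpoint. Suppose this happens for a red bridge of order $j$ and a blue bridge of order $q$. The line containing the blue bridge is a $(q+1)$-line. It is also the dividing line crossed by the red bridge, so it is a $j$-line and not a $(j+2)$-line. Hence $q+1\le j$. By symmetry $j+1\le q$, a contradiction.
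\end{proof}

We now attach the data. Let $X=\{x_i\}_{i\in[N]}$ and $Y=\{y_i\}_{i\in[N]}$ consist of $2N$ distinct points.

\begin{assum}\label{assum}
Every point of $X\cup Y$ lies in the interior of a $0$-cell. In each $0$-cell we are given the following simple polygonal arcs:
\begin{enumerate}
\item a \emph{link} from the red corner to the blue corner;
\item a \emph{stub} from each point of $X$ in the cell to the red corner;
\item a \emph{stub} from the blue corner to each point of $Y$ in the cell.
\end{enumerate}
Each has length at most $w_0$. Except at the two corners, they are pairwise disjoint and lie in the open cell.
\end{assum}

By Lemma~\ref{lem:forests}, the two forests, the links and the stubs form a graph drawn without crossings. We call it the \emph{network}.

\subsection{Routing the pairs}\label{ss:route}
Let $\ell_i=\|x_i-y_i\|$. The \emph{level} $j_i$ of the $i$-th pair is the least $j\ge0$ with $\ell_i\le s_j$. Thus
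\begin{equation}\label{eq:level}
s_{j_i}\le\sqrt3\,\max\{\ell_i,s_0\}.
\end{equation}

\begin{lem}\label{lem:route}
For each $i\in[N]$ there is a walk from $x_i$ to $y_i$, called its \emph{route}, which consists of a stub, a walk in $\Tr$, a link, a walk in $\Tb$, and a stub. The number $G_i(q)$ of times it traverses a $q$-gate of either color satisfies
\begin{equation}\label{eq:gates}
G_i(q)=0\quad\text{if } j_i\le q,\qquad\quad G_i(q)+3\le 2\sqrt3\,\frac{s_{j_i}}{s_q}\quad\text{if } j_i\ge q .
\end{equation}
\end{lem}
\begin{proof}
Write $j=j_i$. For $0\le n\le j$, let $c_n$ be the center of the red $n$-block containing $x_i$, and let $c_n'$ be the center of the blue $n$-block containing $y_i$. For $n\in\{j,j+1\}$, the difference $u_n(c_j)-u_n(c_j')$ is an odd multiple of $s_n$. Its absolute value is less than $s_n+\ell_i+s_n\le3s_n$, so it equals $\pm s_n$. Hence $c_j$ and $c_j'$ are opposite corners of one $j$-cell.

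Let $z$ be a third corner of this cell. The $0$-cell inside it at the corner $z$ has its red corner $r$ on $[c_j,z)$ and its blue corner $r'$ on $(z,c_j']$. The route is
\[
x_i\xrightarrow{\ \text{stub}\ }c_0\to c_1\to\dots\to c_j\to r\xrightarrow{\ \text{link}\ }r'\to c_j'\to\dots\to c_0'\xrightarrow{\ \text{stub}\ }y_i .
\]
Each unlabeled arrow is a segment, possibly trivial, on an axis of a block. By Lemma~\ref{lem:forests}(i), it lies in the forest of its color.

The red part of the route stays in one $j$-block, and so does the blue part. This proves the first claim in \eqref{eq:gates}. Now let $q\le j$. A $j$-block is an $n_1\times n_2$ array of $q$-blocks, where
\[
n_1=3^{\lceil (j-q)/2\rceil},\qquad n_2=3^{\lfloor (j-q)/2\rfloor}.
\]
The segment $[c_n,c_{n+1}]$ contains no $q$-gate if $n<q$. If $n\ge q$, it joins centers of $q$-blocks and has length $0$ or $2s_n$ in the direction $u_n$. It then contains at most $3^{\lfloor(n-q)/2\rfloor}$ of the $q$-gates. Summing over $q\le n<j$ gives at most
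\[
\tfrac12(n_1-1)+\tfrac12(n_2-1)
\]
gates between $c_0$ and $c_j$. The same bound holds between $c_j'$ and $c_0'$. The segments $[c_j,r]$ and $[r',c_j']$ lie on perpendicular half-axes of $j$-blocks, so together they obey this bound as well. Therefore
\[
G_i(q)+3\le\tfrac32(n_1+n_2)\le\tfrac32\cdot\tfrac4{\sqrt3}\cdot3^{(j-q)/2}=2\sqrt3\,s_j/s_q .\qedhere
\]
\end{proof}

\subsection{Reconnecting the routes}\label{ss:reconnect}
The routes overlap and cross. We keep only their net flow and decompose it again, in the standard way for flows in plane graphs.

\begin{lem}\label{lem:reconnect}
There are $N$ pairwise disjoint simple polygonal arcs from $X$ to $Y$, and for each arc a path in the network, such that:
\begin{enumerate}[label=(\roman*)]
\item each path consists of a stub, a simple path in $\Tr$, a link, a simple path in $\Tb$, and a stub;
\item no bridge is traversed more often by the paths than by the routes;
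\item each arc is at most $w_0$ longer than its path.
\end{enumerate}
Outside any prescribed neighborhood of the links and the boundaries of the $0$-cells, the arcs can be made to coincide with the stubs.
\end{lem}
\begin{proof}
On each edge of the network, cancel traversals by the routes in opposite directions. Orient the edge in the direction of the remaining traversals, and call their number its multiplicity. At every red or blue vertex, the incoming and outgoing multiplicities have equal sums. Stubs have multiplicity one, and all links in use point from red to blue.

Draw disjoint discs about the finitely many red and blue vertices in use, so small that they meet the network only in radii. Outside the discs, keep the stubs and replace every other edge of multiplicity $m$ by $m$ nearby disjoint parallel strands. Each circle now meets equally many incoming and outgoing strands. If there are any, then some incoming strand is adjacent on the circle to an outgoing one. Join these two by a chord, disregard them, and repeat. The resulting chords are disjoint.

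We obtain disjoint oriented simple curves. Discard the closed ones. The others run from $X$ to $Y$ and use each point once. The edges followed by such an arc form a walk that respects the orientation. This walk never reverses along an edge, and after taking a link it cannot return to a red vertex. A walk without reversals in a forest is a simple path, so (i) holds. Property (ii) holds by construction. The remaining claims hold once the discs are small enough and the strands are close enough to their edges.
\end{proof}

\subsection{The length estimate}\label{ss:length}
A reconnected path may contain pieces of many routes. Nevertheless, it can be long only if it uses many gates, and only long pairs supply gates. Put
\[
C_\star=12(1+\sqrt3)<33 .
\]

\begin{lem}\label{lem:length}
Under Assumption~\ref{assum}, number the pairs so that $\ell_1\ge\dots\ge\ell_N$. Let $L_1\ge\dots\ge L_N$ be the lengths of the arcs in Lemma~\ref{lem:reconnect}. Then
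\[
\sum_{i\le m}L_i\le C_\star\sum_{i\le m}\max\{\ell_i,s_0\},\qquad\forall m\in[N].
\]
\end{lem}
\begin{proof}
Fix $m$ and let $q=j_m$. Consider a path that uses $G$ of the $q$-gates. Deleting these gates, the link and the two stubs leaves $G+2$ simple paths, possibly trivial. Each lies in the tree of one $q$-block, so it has length at most $2(w_q-w_0)$ by Lemma~\ref{lem:forests}(i). The corresponding arc therefore has length at most
\[
2(G+2)(w_q-w_0)+2Gw_0+3w_0+w_0=2w_q(G+2).
\]
By Lemma~\ref{lem:reconnect}(ii), the sum of $G$ over all paths is at most $\sum_iG_i(q)$. We have $j_i\le q$ for $i>m$ and $j_i\ge q$ for $i\le m$. Summing over the $m$ longest arcs and using \eqref{eq:gates}, we get
\[
\sum_{i\le m}L_i\le2w_q\sum_{i\le m}\big(G_i(q)+2\big)\le4\sqrt3\,(1+\sqrt3)\sum_{i\le m}s_{j_i}.
\]
Now apply \eqref{eq:level}.
\end{proof}

We recall the Tomi\'c--Weyl inequality \cite{MOA}. If $(a_i)$ and $(b_i)$ are nonincreasing and $\sum_{i\le m}a_i\le\sum_{i\le m}b_i$ for every $m$, then $\sum_if(a_i)\le\sum_if(b_i)$ for every nondecreasing convex function $f$.

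\begin{thm}[Uncrossing]\label{thm:uncross}
Let $x_1,\dots,x_N,y_1,\dots,y_N$ be distinct points in the plane, and let $\ell_i=\|x_i-y_i\|$. There are $N$ pairwise disjoint simple polygonal arcs, each joining a point of $X$ to a point of $Y$, whose lengths $L_i$ satisfy
\[
\sum_{i\in[N]}f(L_i)\le\sum_{i\in[N]}f(C_\star\ell_i)
\]
for every nondecreasing convex $f$. In particular, $\|(L_i)\|_p\le33\,\|(\ell_i)\|_p$ for all $1\le p\le\infty$.
\end{thm}
\begin{proof}
Choose $s_0$ so that $2s_0$, the diameter of a $0$-cell, is less than every distance between two of the points. Choose the origin so that no point lies on a side or a diagonal of a $0$-cell. Diagonal links and straight stubs then satisfy Assumption~\ref{assum}. Since $\ell_i\ge s_0$, the result follows from Lemma~\ref{lem:length} and the Tomi\'c--Weyl inequality.
\end{proof}

\section{Properties of the autonomous kinetic energy}\label{sec:flows}
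We now turn disjoint arcs into flows, first for point sets (Section~\ref{ss:points}) and then for general measures (Section~\ref{ss:measures}). In Section~\ref{ss:PCA} we return to the DDR model.

\subsection{Exact transport of point sets}\label{ss:points}

\begin{thm}\label{thm:points}
Let $\rho_0$ and $\rho_1$ be the empirical measures of two disjoint $N$-point sets in $\R^2$. There is an autonomous field $\Phi\in C_c^\infty$ with
\[
\phi_\#\rho_0=\rho_1\qquad\text{and}\qquad R(\Phi;\rho_0)\le33^2\,d_W^2(\rho_0,\rho_1).
\]
Every universal space $\mathcal F$ also contains a field with these two properties.
\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:uncross} to an optimal matching, and round the corners of the arcs without increasing their lengths. Traverse each arc at constant speed in unit time. The velocities define a smooth field along finitely many disjoint embedded arcs. It extends to a field $\Phi\in C_c^\infty$, and
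\[
R(\Phi;\rho_0)\le\frac1N\sum_iL_i^2\le C_\star^2\,d_W^2(\rho_0,\rho_1).
\]

For the last claim we adapt the argument of \cite{LLZ}. Relabel the targets so that $\phi(x_i)=y_i$. Let $\chi_i\in C_c^\infty$ equal $1$ at $y_i$ and $0$ at the other $2N-1$ points. For small $z\in(\R^2)^N$, the map $H_z(x)=x+\sum_i\chi_i(x)z_i$ is a diffeomorphism. The field $\Phi_z=(DH_z\,\Phi)\circ H_z^{-1}$ has time-one map $H_z\circ\phi\circ H_z^{-1}$, so it carries $x_i$ to $y_i+z_i$. Since $C_\star<33$, there is $r>0$ such that $R(\Phi_z;\rho_0)<33^2d_W^2(\rho_0,\rho_1)$ on the closed ball $\|z\|\le r$.

The family $\Phi_z$ is continuous in $C^1$. Approximate finitely many of its members by fields in $\mathcal F$, and combine these with a partition of unity in $z$. This gives a continuous family $\Psi_z$, in a finite-dimensional subspace of $\mathcal F$, that is uniformly as close as we wish to $\Phi_z$ on a large ball. Let $E(z)\in(\R^2)^N$ list the differences between the endpoints under $\Psi_z$ and the targets $y_i$. By Remark~\ref{rem:gronwall}, we can arrange that every $\Psi_z$ obeys the energy bound and that $\|z-E(z)\|\le r$. Brouwer's theorem gives a fixed point of the continuous map $z\mapsto z-E(z)$, and there $E(z)=0$.
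\end{proof}

\subsection{Transport of measures}\label{ss:measures}
A diffuse measure occupies space that the arcs would like to use. We will leave most of the mass in the interiors of the $0$-cells and send it through thin tubes near their boundaries. A \emph{face} in $\R^d$ is a closed $(d-1)$-dimensional cube.

\begin{lem}\label{lem:tube}
Let $d\ge2$, and let $\gamma\subset\R^d$ be a smooth simple arc of length $L$ that is straight near its ends, with initial and final unit tangents $v_0$ and $v_1$. Let $Z_0,Z_1$ be disjoint faces of diameter at most $\delta$ that are centered at the endpoints, are orthogonal to $\gamma$ there, and meet $\gamma$ nowhere else. Let $U$ be an open set that contains $\gamma$ minus its endpoints and, for some $a>0$, the prisms $Z_0+(0,a]v_0$ and $Z_1-(0,a]v_1$. Then for each $\theta>3\delta$ there is a smooth embedding $F\colon[0,\theta]\times[-1,1]^{d-1}\to\R^d$ such that:
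\begin{enumerate}[label=(\roman*)]
\item $F(0,\cdot)$ and $F(\theta,\cdot)$ are affine bijections onto $Z_0$ and $Z_1$, and $F(t,z)\in U$ for $0<t<\theta$;
\item $\partial_tF=v_0$ near $t=0$ and $\partial_tF=v_1$ near $t=\theta$;
\item $\|\partial_tF\|\le L/(\theta-3\delta)$ for $\delta\le t\le\theta-\delta$, and $\|\partial_tF\|\le2$ for all other $t$.
\end{enumerate}
\end{lem}
\begin{proof}
Parametrize $\gamma$ by arc length. Decrease $a$ so that $a<\min\{\delta,L/5\}$ and $\gamma$ is straight on $[0,2a]$ and $[L-2a,L]$. Decrease it further so that the closed prisms are disjoint and meet $\gamma$ only in its end pieces of length $a$. Let the columns of $n(\sigma)$ be a smooth orthonormal normal frame along $\gamma$ that is constant on these two straight pieces and parallel there to the edges of the faces.

Choose a smooth function $\sigma(t)$ with $\dot\sigma>0$ that takes the values $0,a,L-a,L$ at the times $0,\delta,\theta-\delta,\theta$. We can require that $\dot\sigma=1$ near $0$ and $\theta$, that $\dot\sigma\le1$ on the two outer intervals, and that $\dot\sigma\le L/(\theta-2\delta)$ on the middle one. Choose a smooth function $\lambda(t)>0$ that equals half the side of $Z_0$ near $0$, half the side of $Z_1$ near $\theta$, and a small constant $\lambda_*$ on the middle interval. Since the faces have diameter at most $\delta$, we can take $\lambda$ monotone on each outer interval, with $\sqrt{d-1}\,|\dot\lambda|\le1$. Set
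\[
F(t,z)=\gamma(\sigma(t))+\lambda(t)\,n(\sigma(t))\,z .
\]
On the outer intervals, $F$ is an embedding into the closed prisms and has speed at most $2$. On the middle interval, it parametrizes a tubular neighborhood of $\gamma([a,L-a])$ and has speed $\dot\sigma\,(1+O(\lambda_*))$. All claims follow for small $\lambda_*$.
\end{proof}

\begin{rem}\label{rem:glue}
The image of $F$, called a \emph{tube}, carries the field $\partial_tF\circ F^{-1}$. Suppose we have finitely many disjoint tubes and finitely many disjoint closed boxes, each box carrying a constant unit field. Suppose that tubes meet boxes only in their end faces, and that the fields agree there. By (ii), the combined field is locally the restriction of a smooth field. A partition of unity extends it to some $\Phi\in C_c^\infty$ whose largest speed exceeds the largest prescribed speed by at most $1$.
\end{rem}

\begin{thm}\label{thm:measures}
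Let $\rho_0,\rho_1$ be compactly supported probability measures on $\R^2$, with $\rho_0$ atomless. There are autonomous fields $\Phi_n\in C_c^\infty$, with time-one maps $\phi_n$, such that
\[
d_W\big((\phi_n)_\#\rho_0,\rho_1\big)\to0\qquad\text{and}\qquad R(\Phi_n;\rho_0)\le33^2\,d_W^2(\rho_0,\rho_1).
\]
If $\rho_0$ and $\rho_1$ have densities, we can also require that $(\phi_n)_\#\rho_0\to\rho_1$ in $L^1$.
\end{thm}
\begin{proof}
If $\rho_0=\rho_1$, take $\Phi_n=0$. Otherwise we construct one field for each small $\eps>0$. All measures below are supported in a ball independent of $\eps$, and on that ball $d_W^2\le C\|\cdot\|_{TV}$.

\emph{Step 1: slabs.} We use cells with $2s_0\le\eps$ and a margin $0<\eta<s_0/4$. By a translation and reflections in the axes, identify each $0$-cell with $[0,s_0]\times[0,s_1]$ so that its red corner is the origin. Its \emph{core} is $[2\eta,s_0-2\eta]\times[2\eta,s_1-2\eta]$. A \emph{slab} is the closed part of a core between two horizontal lines.

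We claim that there are pairwise disjoint slabs $A_1,\dots,A_N$ and pairwise disjoint slabs $A_1',\dots,A_N'$, carrying probability measures $\alpha_i$ and $\alpha_i'$, whose averages $\alpha$ and $\alpha'$ satisfy
\begin{equation}\label{eq:approx}
\|\rho_0-\alpha\|_{TV}\le\eps,\qquad d_W(\rho_1,\alpha')\le\eps .
\end{equation}
If $\rho_0$ and $\rho_1$ have densities, we claim in addition that all $\alpha_i,\alpha_i'$ can be taken uniform, with $\|\rho_1-\alpha'\|_{TV}\le\eps$. A slab $A_i$ may overlap a slab $A_j'$.

First consider a density. For all small $s_0$, then all small $\eta$, and then all large $N$, it is close in $L^1$ to a probability density that vanishes off the cores, is constant on each core, and gives each core a mass in $\frac1N\mathbb Z$. Cut each core of mass $m/N$ into $m$ slabs of equal mass. Shrink their heights slightly and renormalize. This proves the claim for densities. A general $\rho_1$ is first mollified.

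For a general atomless $\rho_0$, Fubini's theorem gives $(\rho_0\otimes\rho_0)\{v\cdot(x-x')=0\}=0$ for almost every direction $v$. We may therefore choose the axes so that all horizontal and vertical lines are $\rho_0$-null. The previous argument then applies, with a constant multiple of $\rho_0$ on each core in place of a constant density.

\emph{Step 2: arcs.} In the coordinates of its cell, let $x_i$ have abscissa $\eta$ and the middle height of $A_i$. Let $y_i$ have abscissa $s_0-\eta$ and the middle height of $A_i'$. Use straight stubs, and let each link be the polygonal arc
\[
(0,0)\to(s_0-\eta,\eta)\to(s_0,s_1).
\]
Assumption~\ref{assum} holds, and the network avoids the cores. Number the points so that $x_i\mapsto y_i$ is an optimal matching. By \eqref{eq:approx}, $\frac1N\sum_i\ell_i^2\to d_W^2(\rho_0,\rho_1)$ as $\eps\to0$.

Take the arcs of Lemma~\ref{lem:reconnect}, and say that the arc from $x_i$ ends at $y_{\pi(i)}$. Prolong it horizontally at both ends, so that it starts at the midpoint of the left side of $A_i$ and ends at the midpoint of the right side of $A'_{\pi(i)}$. Here left and right refer to the cell coordinates. By the last claim of that lemma, we can arrange that the prolonged arcs are simple, are pairwise disjoint, and meet the cores only at their endpoints. Round their corners, and call the resulting lengths $\tilde L_i$. Lemma~\ref{lem:length} and the Tomi\'c--Weyl inequality give, as $\eps\to0$,
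\begin{equation}\label{eq:tildeL}
\frac1N\sum_i\tilde L_i^2\le C_\star^2\,d_W^2(\rho_0,\rho_1)+o(1),\qquad\max_i\tilde L_i=O(1).
\end{equation}

\emph{Step 3: the field.} All cores have the same width $\omega=s_0-4\eta\le\eps$. Apply Lemma~\ref{lem:tube} to each arc, with the two slab sides as faces, $\delta=\eps$ and $\theta=1-\omega$. For the sets $U$, take disjoint neighborhoods of the arcs together with their faces, and remove the cores. On each core in use, prescribe the unit horizontal field pointing from right to left. Remark~\ref{rem:glue} and \eqref{eq:tildeL} give $\Phi\in C_c^\infty$ with $\sup\|\Phi\|\le M$, where $M$ is independent of $\eps$.

A point of $A_i$ at distance $t$ from its left side enters the tube at time $t$. It reaches $A'_{\pi(i)}$ at time $t+1-\omega$, and at time $1$ it is at distance $t$ from the left side of that slab. Thus $\phi$ maps $A_i$ affinely onto $A'_{\pi(i)}$. It follows that $d_W(\phi_\#\alpha,\alpha')\le\eps$, and that $\phi_\#\alpha=\alpha'$ when the slab measures are uniform. Since $\|\phi_\#\rho_0-\phi_\#\alpha\|_{TV}\le\eps$, both convergence claims follow.

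By Lemma~\ref{lem:tube}(iii), a trajectory starting in $A_i$ has energy at most $9\eps+\tilde L_i^2/(1-4\eps)^2$. Hence
\[
R(\Phi;\rho_0)\le R(\Phi;\alpha)+M^2\eps\le C_\star^2\,d_W^2(\rho_0,\rho_1)+o(1),
\]
which is less than $33^2d_W^2(\rho_0,\rho_1)$ for small $\eps$.
\end{proof}

\begin{rem}
Let $\mathcal L$ be any $d_W$-continuous terminal loss, let $\mu>0$, and let $\rho_0$ be as in Theorem~\ref{thm:measures}. With $\nu$ ranging over compactly supported probability measures,
\[
\inf_\nu\big\{\mathcal L(\nu)+\mu\,d_W^2(\rho_0,\nu)\big\}\le\inf_\Phi\big\{\mathcal L(\phi_\#\rho_0)+\mu R(\Phi;\rho_0)\big\}\le\inf_\nu\big\{\mathcal L(\nu)+33^2\mu\,d_W^2(\rho_0,\nu)\big\}.
\]
Thus giving up time dependence costs no more than multiplying the regularization parameter by a universal factor.
\end{rem}

\subsection{Connections with principal component analysis}\label{ss:PCA}
For the terminal loss of the DDR model the factor can be removed, in every dimension. Let $1\le k<d$ and $\mu>0$. For $Q\in\R^{k\times d}$ with orthonormal rows, write $P=I-Q^*Q$. The DDR objective and embedding of \cite{YO} are
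\[
J_\rho(\Phi,Q)=\int\|P\phi(x)\|^2\,d\rho(x)+\mu R(\Phi;\rho),\qquad\mathcal E(x)=Q\phi(x).
\]
Let $e_\rho(Q)=\int\|Px\|^2d\rho$, and let $e_\rho^\star$ be its minimum over $Q$. A minimizer is called a \emph{PCA frame}. Put $\kappa=\mu/(1+\mu)$.

\begin{lem}\label{lem:square}
Whenever $R(\Phi;\rho)$ is finite,
\[
J_\rho(\Phi,Q)\ge\kappa\,e_\rho(Q)+\mu\int\|\mathcal E(x)-Qx\|^2\,d\rho(x).
\]
\end{lem}
\begin{proof}
With $z=\phi(x)$, the energy of a trajectory is at least $\|Qz-Qx\|^2+\|Pz-Px\|^2$. Now use the identity
\[
\|Pz\|^2+\mu\|Pz-Px\|^2=\kappa\|Px\|^2+(1+\mu)\|Pz-\kappa Px\|^2.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:PCA}
Let $\rho$ be a compactly supported probability measure on $\R^d$.
\begin{enumerate}[label=(\roman*)]
\item Suppose $\rho$ is the empirical measure of $x_1,\dots,x_N$, and some PCA frame takes distinct values at these points. Over any class of fields that contains the polynomial fields of degree less than $N$, the minimum of $J_\rho$ is $\kappa e_\rho^\star$. For every minimizer, $Q$ is a PCA frame and $\mathcal E(x_i)=Qx_i$ for all $i$.
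\item Let $\rho_n\to\rho$ weakly, with supports in one compact set. Let $\mathcal F_n$ be increasing sets of fields whose union is universal. If $(\Phi_n,Q_n)$ minimizes $J_{\rho_n}$ over $\Phi\in\mathcal F_n$ and all $Q$, up to an error $o(1)$, then
\[
J_{\rho_n}(\Phi_n,Q_n)\to\kappa e_\rho^\star,\qquad e_\rho(Q_n)\to e_\rho^\star,\qquad\int\|\mathcal E_n(x)-Q_nx\|^2\,d\rho_n\to0 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) Let $Q$ be the given frame. Choose a polynomial map $p\colon\R^k\to\ker Q$ of degree less than $N$ with $p(Qx_i)=Px_i$, and put $\Phi(x)=-(1-\kappa)p(Qx)$. Since $Q\Phi=0$, the velocity is constant along trajectories. Hence $J_\rho=(\kappa^2+\mu(1-\kappa)^2)e_\rho^\star=\kappa e^\star_\rho$. Lemma~\ref{lem:square} gives the remaining claims.

(ii) Fix a PCA frame $Q$ for $\rho$ and a small $\delta>0$. Choose coordinates whose first $k$ axes span the rows of $Q$, and let $v$ be the first basis vector. Take a grid of cubes of diameter $\delta$, translated so that its walls are $\rho$-null and no center $c$ has $Pc=0$. Shrink the cubes of positive mass concentrically, by a common factor, so that they still carry mass at least $1-\delta$. This opens gaps of some width $\eta>0$ between the layers of cubes.

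Number the centers $c_i$ so that $\|Pc_i\|$ is nondecreasing, and choose $0<a_1<a_2<\dots<\eta$. Let $z_i$ be the center of the face of the $i$-th cube with outer normal $v$. Consider the arcs
\[
z_i\ \to\ z_i+a_iv\ \to\ z_i+a_iv-(1-\kappa)Pc_i .
\]
Apart from their initial points, they lie in the gaps. Their first legs are disjoint, and their second legs lie in distinct hyperplanes orthogonal to $v$. Suppose the second leg of arc $i$ meets the first leg of arc $j\ne i$. Then $j>i$, $Qc_j=Qc_i$, and $Pc_j=tPc_i$ for some $t\in[\kappa,1]$. The numbering forces $t=1$, so $c_j=c_i$, which is impossible. Thus the arcs are disjoint.

Round the corners, attach very small terminal faces, and apply Lemma~\ref{lem:tube} with $\theta=1$. Prescribe the field $v$ on the cubes. Remark~\ref{rem:glue} gives $\Phi\in C_c^\infty$, bounded independently of $\delta$. A point $x$ in a cube enters its tube before time $\delta$. It therefore ends within $O(\delta)$ of $x-(1-\kappa)Px$, and its energy is at most $(1-\kappa)^2\|Px\|^2+O(\delta)$. Hence $J_\rho(\Phi,Q)\le\kappa e_\rho^\star+O(\delta)$.

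By Remark~\ref{rem:gronwall}, the same bound holds for some $\Psi\in\bigcup_n\mathcal F_n$ whose trajectories from the common compact set exist on $[0,1]$. The integrand defining $J(\Psi,Q)$ is continuous on that set, so $J_{\rho_n}(\Psi,Q)\to J_\rho(\Psi,Q)$. Letting $\delta\to0$ gives $\limsup_nJ_{\rho_n}(\Phi_n,Q_n)\le\kappa e_\rho^\star$. Since $e_{\rho_n}\to e_\rho$ uniformly in $Q$, all three limits follow from Lemma~\ref{lem:square}.
\end{proof}

Part (ii) applies almost surely to the empirical measures of independent samples, at any rate of growth of the dictionary. It answers the consistency question raised in \cite{YO} in the regime of growing dictionaries. It also shows that the unfolding seen in the experiments of \cite{YO} relies on the restriction to a small dictionary.

\section{Examples and lower bounds}\label{sec:examples}
We check that a constant factor is necessary in the plane and compare with the other dimensions.

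\subsection{Crossing trajectories}

\begin{thm}\label{thm:gap}
Let $\rho_0,\rho_1$ be compactly supported probability measures on $\R^2$ with a unique optimal plan. Suppose its support contains two pairs whose segments are not parallel and meet at an interior point of both. If $\Phi_n$ are locally Lipschitz autonomous fields with $d_W((\phi_n)_\#\rho_0,\rho_1)\to0$, then
\[
\liminf_nR(\Phi_n;\rho_0)>d_W^2(\rho_0,\rho_1).
\]
\end{thm}
\begin{proof}
Otherwise, by \eqref{eq:lower}, the energies tend to $d_W^2(\rho_0,\rho_1)$ along a subsequence. Write
\[
R(\Phi_n;\rho_0)=\int\|\phi_n(x)-x\|^2d\rho_0+\int D_n\,d\rho_0,\qquad D_n(x)=\int_0^1\|\dot h_n(t;x)-\phi_n(x)+x\|^2dt .
\]
Then $\int D_n\,d\rho_0\to0$, and the plans $(\mathrm{id},\phi_n)_\#\rho_0$ converge weakly to the optimal plan. Every neighborhood of either of the two pairs thus has mass bounded away from zero for large $n$. Moreover, a trajectory stays within $\sqrt{D_n(x)}$ of the constant-speed segment between its endpoints. So there are trajectories $g_n,\tilde g_n$ of $\Phi_n$ that converge uniformly to the two constant-speed segments $g,\tilde g$.

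The affine map $(t,\tilde t)\mapsto g(t)-\tilde g(\tilde t)$ is invertible and has a zero in $(0,1)^2$. By Brouwer's theorem, $g_n(t_n)=\tilde g_n(\tilde t_n)$ at times converging to that zero. Uniqueness for \eqref{eq:ODE} gives $g_n(t_n+s)=\tilde g_n(\tilde t_n+s)$ for all $s$ in a fixed interval about $0$. In the limit the two segments are parallel, a contradiction.
\end{proof}

The theorem applies to the four points in the introduction. It also applies to the uniform measure on the unit disc and its image under $\mathrm{diag}(2,\frac12)$. This map is the gradient of a convex function, so it gives the unique optimal plan by Brenier's theorem \cite{Villani}. The particles that pass through $(\frac1{10},\frac1{10})$ at times $\frac13$ and $\frac23$ have the nonparallel velocities $\frac1{10}(\frac34,-\frac35)$ and $\frac1{10}(\frac35,-\frac34)$.

\subsection{Other dimensions}
For disjoint point sets in dimension $d\ge3$, small perturbations make the optimal segments disjoint. Thus \eqref{eq:main} holds with constant $1$.

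On the line no constant suffices. Let $x_i=-i/N^2$ and $y_i=i^{-1/2}$ for $i\in[N]$, so that $Nd_W^2\le4(1+\log N)$. A field that carries $X$ to $Y$ has a trajectory crossing $[0,1]$. Hence $\Phi>0$ there and $\int_0^1dy/\Phi\le1$. Let $n(y)=\#\{i\colon y_i\ge y\}$, which is at least $1/(2y^2)$ on $[N^{-1/2},1]$. By the Cauchy--Schwarz inequality,
\[
N\,R(\Phi;\rho_0)\ge\int_0^1n(y)\Phi(y)\,dy\ge\Big(\int_0^1\sqrt{n(y)}\,dy\Big)^2\ge\frac18\log^2N .
\]
The ratio $R/d_W^2$ therefore grows at least logarithmically in $N$.

\section{Discussion}\label{sec:disc}
We compared the least kinetic energy of an autonomous flow with the squared Wasserstein distance. For point sets, the worst ratio is infinite on the line and equals $1$ in dimension at least three. In the plane it is strictly larger than $1$ (Theorem~\ref{thm:gap}) but finite (Theorem~\ref{thm:points}), and the bound extends to general measures (Theorem~\ref{thm:measures}). It rests on Theorem~\ref{thm:uncross}, which removes all crossings from a matching while controlling every convex cost of its lengths. This supports the transport interpretation of the regularizer in \cite{YO}. Theorem~\ref{thm:PCA} shows that the same interpretation leads to PCA once the dictionary is rich, so a model that unfolds manifolds in that regime needs a different penalty, for example one on the stretching of the data.

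Several questions remain open. We made no attempt to optimize the constant $33$, and we do not know the best value. For diffuse measures we reach the target only approximately, and we do not know whether smooth positive densities can be joined exactly by a smooth field with the same energy bound. Finally, our tubes are thin, so our fields have large derivatives. It would be useful to know how the least energy depends on a bound for the Lipschitz constant or for the size of the dictionary.

\end{document}
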